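\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\prev}{\mathbb{P}}

\title{A Generalized Version of Adams' Uncertainty Theorem for Iterated Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adams' Uncertainty Theorem for Iterated Conditionals}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Adams' uncertainty theorem (\emph{in a p-valid inference, the uncertainty of the conclusion is at most the sum of the uncertainties of the premises}) governs reasoning from uncertain conditional events. We extend it to iterated conditionals $\Psi|\Phi$, where $\Phi$ and $\Psi$ are Boolean compounds of conditional events and p-validity is meant in Adams' $\varepsilon$--$\delta$ sense, over positive probabilities. We characterize p-validity by real-valued rankings. If the conclusion is a Boolean compound, then a premise with uncertainty $u$ and with $k$ conditioning events in its antecedent contributes at most $c\,u^{1/(k+1)}$, where $c$ depends on that premise alone. The exponent is optimal for every $k$. When all premises have the forms $C|(A|H)$, $(B|K)|A$, or $(B|K)|(A|H)$, the contributions are $u$, $2u$, and $\sqrt u$, respectively. Finally, unlike for conditional events, no system of sound rules with a bounded number of premises is complete for iterated conditionals on all finite algebras of events.
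\end{abstract}

\section{Introduction}
An inference is \emph{p-valid} if its conclusion can be made as probable as desired by making its premises probable enough. Write $u(E|H)=1-P(E|H)$ for the uncertainty of a conditional event. Adams \cite{adams75} proved that the p-valid inferences among conditional events are generated by finitely many rules, now known as System~P \cite{KLM90}, and that they all obey one bound (see \cite{gilio02} for the setting of coherence):
\begin{description}
\item[Uncertainty theorem] \emph{If $E_1|H_1,\ldots,E_n|H_n$ p-entail $E|H$, then $u(E|H)\leq\sum_i u(E_i|H_i)$.}
\end{description}

Gilio and Sanfilippo defined compound and iterated conditionals as conditional random quantities \cite{GS14,GS19,GS21}, building on \cite{vF76,mcgee89,kaufmann09}. Sanfilippo, Pfeifer, and Gilio \cite{SPG17} then found that modus ponens from $A|H$ and $C|(A|H)$ to $C$ has the same probability bounds as ordinary modus ponens. Further rules with iterated conditionals have been analyzed one at a time, among them centering \cite{SPOG18} and, most recently, weak contraposition \cite{CPS26}. Is there a bound which covers \emph{all} p-valid inferences from iterated premises, and which inferences are these?

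The general results known to us do not answer this question. The criteria of \cite{GS19,GS21} use conjoined and iterated conditionals to test p-entailment, but the premises and the conclusion are conditional events. In \cite{mcgee89} and \cite{ERS22} the import-export principle holds, and the admitted nested conditionals reduce to non-nested objects. That principle fails in the present framework.

We consider iterated conditionals $\Psi|\Phi$ whose antecedent and consequent are Boolean compounds of conditional events. Any logical relations among the events are allowed, and p-entailment is defined over positive probabilities. Our main result is the following.
\begin{description}
\item[Generalized uncertainty theorem] \emph{Let $\Theta$ be a Boolean compound of conditional events, and let $k_i$ be the number of conditioning events occurring in $\Phi_i$. Then $\Psi_1|\Phi_1,\ldots,\Psi_n|\Phi_n$ p-entail $\Theta$ if and only if
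\[
u(\Theta)\leq\sum_{i=1}^n c_i\,u(\Psi_i|\Phi_i)^{1/(k_i+1)}
\]
for all positive probabilities, where $c_i$ depends only on the $i$-th premise.}
\end{description}
The roots cannot be avoided. With nine conditionals in its antecedent, a single premise of prevision above $0.999$ can p-entail a conditional event of probability $1/2$. On the other hand, we show that Adams' inequality holds unchanged for all inferences among compound conditionals and the iterated conditionals $C|(A|H)$ of \cite{SPG17}. Thus the stability observed there is shared by every inference in that fragment, and it is lost already for $(B|K)|(A|H)$.

The paper is organized as follows. Section~\ref{S:prelim} fixes the notions of iterated conditional and of p-entailment. In Section~\ref{S:rank} we characterize p-entailment by rankings and by an additive inequality, with iterated conclusions allowed. In Section~\ref{S:main} we prove the generalized uncertainty theorem and the optimality of its exponents. Section~\ref{S:simple} gives sharp constants for $(B|K)|(A|H)$ and its special cases, and treats their antecedents of probability zero. In Section~\ref{S:rules} we show that System~P has no finite counterpart for iterated conditionals. Section~\ref{S:concl} lists what remains open.

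\section{Preliminary notions}\label{S:prelim}
The sure event $\Omega$ is a finite set of constituents, and events are subsets of $\Omega$. We write $AB$, $A\vee B$, and $\no A$ for conjunction, disjunction, and negation. A \emph{positive probability} $P$ is given by weights $p(w)>0$, $w\in\Omega$, through $P(A)=p(A)/p(\Omega)$, where $p(A)=\sum_{w\in A}p(w)$. Except in Section~\ref{S:zero}, all probabilities are positive.

\subsection{Compound and iterated conditionals}
We use the Boolean algebra of conditionals of \cite{FGH20}, whose atoms correspond to the \emph{orders} $\pi=(\pi_1,\ldots,\pi_{|\Omega|})$ of the constituents. A conditional event $A|H$, with $H\neq\emptyset$, is identified with the set of orders in which the first element of $H$ belongs to $A$. An event $A$ is identified with $A|\Omega$. A \emph{compound conditional} is a Boolean combination of conditional events, and every set of orders is such a combination. The prevision of a compound conditional $\Theta$ is $\prev(\Theta)=\sum_{\pi\in\Theta}\prev(\pi)$, where
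\begin{equation}\label{E:order}
\prev(\pi)=\prod_{i=1}^{|\Omega|}P\bigl(\pi_i\,\big|\,\{\pi_j:j\geq i\}\bigr).
\end{equation}
This agrees with the prevision of the corresponding conditional random quantity \cite{FGGS22,FGGS23}.

Formula (\ref{E:order}) has a standard representation (see, e.g., \cite{yellott77}). Let $T_w$, $w\in\Omega$, be independent exponential random times with rates $p(w)$. Then (\ref{E:order}) is the probability that the constituents arrive in the order $\pi$. We use the following consequence of the lack of memory of these times.
\begin{description}
\item[(R)] For $H\neq\emptyset$, the time $T_H=\min_{w\in H}T_w$ is exponential with rate $p(H)$. The order of arrival within $H$ is independent of $(T_H,(T_w)_{w\notin H})$, and it begins with $w\in H$ with probability $p(w)/p(H)$.
\end{description}
In particular $\prev(A|H)=P(A|H)$. By conditioning on the first element of $H\vee K$ one recovers the formula of \cite{mcgee89,kaufmann09,GS14}:
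\begin{equation}\label{E:conj}
\prev[(A|H)\wedge(B|K)]=\frac{P(AHBK)+P(A|H)P(\no HBK)+P(B|K)P(AH\no K)}{P(H\vee K)}.
\end{equation}

\begin{definition}\label{D:iter}
Given compound conditionals $\Phi\neq\emptyset$ and $\Psi$, the \emph{iterated conditional} $\gamma=\Psi|\Phi$ has prevision and uncertainty
\[
\prev(\gamma)=\frac{\prev(\Phi\wedge\Psi)}{\prev(\Phi)},\qquad
u(\gamma)=1-\prev(\gamma)=\frac{\prev(\Phi\wedge\no\Psi)}{\prev(\Phi)}.
\]
\end{definition}
This is the value $\mu$ which the product formula assigns to the random quantity $\Phi\wedge\Psi+\mu(1-\Phi)$; see \cite[Theorem~2]{SPG17} for conditional events and \cite[formula~(8)]{GS21} for conjunctions. We regard a compound conditional $\Theta$ as the iterated conditional $\Theta|\Omega$.

We attach two numbers to (an expression for) $\gamma=\Psi|\Phi$. Its \emph{degree} is the number of distinct conditioning events, other than $\Omega$, which occur in $\Phi$. Thus $(B|K)|A$ has degree $0$, and $(B|K)|(A|H)$ has degree $1$ if $H\neq\Omega$. The events occurring in $\gamma$ generate a partition of $\Omega$ into \emph{cells}, and the number of cells is the \emph{size} of $\gamma$.

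\begin{remark}\label{R:cells}
Whether an order belongs to $\Phi$ or to $\Psi$ depends only on the order in which the cells are first met. The times $T_c$ of the cells $c$ are independent and exponential with rates $p(c)$. Hence $u(\gamma)$ can be computed by taking the cells as constituents.
\end{remark}

\subsection{Probabilistic entailment}
We use Adams' original form of the definition.
\begin{definition}\label{D:entail}
A family $\{\gamma_1,\ldots,\gamma_n\}$ of iterated conditionals \emph{p-entails} $\gamma_0$ if for every $\varepsilon>0$ there is $\delta>0$ such that every positive probability with $u(\gamma_i)\leq\delta$, $i=1,\ldots,n$, satisfies $u(\gamma_0)\leq\varepsilon$. The inference is then \emph{p-valid}. The family is \emph{p-consistent} if its uncertainties can all be made arbitrarily small at once.
\end{definition}
We do not assume p-consistency unless we say so. Remark~\ref{R:one} compares Definition~\ref{D:entail} with the preservation of prevision~$1$.

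\section{Some results on rankings and iterated conditionals}\label{S:rank}
In this section we describe p-entailment by orders of magnitude, as is done for conditional events with ranking functions \cite{spohn88,GP96}. A \emph{ranking} is any function $\kappa:\Omega\to\mathbb R$. The \emph{cost} of an order and of a compound conditional are
\[
r_\kappa(\pi)=\sum_{i}\Bigl(\kappa(\pi_i)-\min_{j\geq i}\kappa(\pi_j)\Bigr),\qquad
r_\kappa(\Theta)=\min_{\pi\in\Theta}r_\kappa(\pi),
\]
with $r_\kappa(\emptyset)=\infty$. So $r_\kappa(\pi)$ is the least total amount by which ranks must be lowered to make them nondecreasing along $\pi$.

\begin{definition}
The \emph{margin} of $\gamma=\Psi|\Phi$ is $M_\gamma(\kappa)=r_\kappa(\Phi\wedge\no\Psi)-r_\kappa(\Phi)\geq0$. The ranking $\kappa$ \emph{accepts} $\gamma$ if $M_\gamma(\kappa)>0$, that is, if all the cheapest orders in $\Phi$ belong to $\Psi$. Otherwise $\kappa$ \emph{rejects} $\gamma$.
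\end{definition}
If $\Phi\wedge\no\Psi=\emptyset$ we call $\gamma$ \emph{trivial}. In this case $u(\gamma)=0$ and every ranking accepts $\gamma$. We write $\|\cdot\|$ for the maximum norm.

\begin{proposition}\label{P:margin}
Let $\gamma$ be nontrivial and let $N=|\Omega|$.
\begin{enumerate}
\item[(i)] For the weights $p=e^{-\kappa}$ we have $(N!)^{-2}e^{-M_\gamma(\kappa)}\leq u(\gamma)\leq(N!)^2e^{-M_\gamma(\kappa)}$.
\item[(ii)] $M_\gamma(t\kappa)=tM_\gamma(\kappa)$ for $t\geq0$, and $|M_\gamma(\kappa)-M_\gamma(\kappa')|\leq4N\|\kappa-\kappa'\|$.
\item[(iii)] The margin is unchanged if it is computed on the cells of $\gamma$, with the ranking $\hat\kappa(c)=\min_{w\in c}\kappa(w)$.
\item[(iv)] There is $L_N\geq1$, depending only on $N$, such that for every $\kappa$ some ranking $\kappa^*$ with $\|\kappa-\kappa^*\|\leq L_NM_\gamma(\kappa)$ rejects $\gamma$.
\end{enumerate}
\end{proposition}
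\begin{proof}
(i) The weight of $\{\pi_j:j\geq i\}$ lies between its largest term and $N-i+1$ times that term. Thus $e^{-r_\kappa(\pi)}/N!\leq\prev(\pi)\leq e^{-r_\kappa(\pi)}$, and so $e^{-r_\kappa(\Theta)}/N!\leq\prev(\Theta)\leq N!\,e^{-r_\kappa(\Theta)}$. Apply this to $\Phi\wedge\no\Psi$ and to $\Phi$.

(ii) Each cost is positively homogeneous and $2N$-Lipschitz in $\kappa$.

(iii) Under the weights $e^{-t\kappa}$, a cell $c$ has weight $e^{-t\hat\kappa(c)+O(1)}$ as $t\to\infty$. By (i), (ii), and Remark~\ref{R:cells}, both margins equal $-\lim t^{-1}\log u(\gamma)$.

(iv) Fix the weak order of the numbers $\kappa(w)$, and then that of the numbers $r_\kappa(\pi)$. In this way $\mathbb R^\Omega$ is covered by finitely many closed polyhedral cones, on each of which $M_\gamma$ is linear. Choose finitely many generators $\xi_j$ for each cone. Write $\kappa=\sum_jt_j\xi_j$ within one cone, with $t_j\geq0$, and obtain $\kappa^*$ by deleting the terms with $M_\gamma(\xi_j)>0$. Then $M_\gamma(\kappa^*)=0$. The bound holds if $L_N\geq\|\xi_j\|/M_\gamma(\xi_j)$ for all generators with positive margin. As there are finitely many pairs $(\Phi,\Psi)$ on $N$ constituents, one constant serves for all of them.\qed
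\end{proof}

\begin{theorem}[Characterization of p-entailment]\label{T:rank}
Let $\gamma_0,\ldots,\gamma_n$ be iterated conditionals of sizes $N_0,\ldots,N_n$, and let $L=L_{N_0}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\{\gamma_1,\ldots,\gamma_n\}$ p-entails $\gamma_0$.
\item[(b)] Every ranking which accepts $\gamma_1,\ldots,\gamma_n$ accepts $\gamma_0$.
\item[(c)] For every positive probability,
\[
u(\gamma_0)^{L}\leq16N_0(N_0!)^{2L}\sum_{i=1}^nN_i^2\,u(\gamma_i)^{1/(4N_i)}.
\]
\end{enumerate}
Moreover, a family is p-consistent if and only if some ranking accepts all its members.
\end{theorem}
\begin{proof}
Consider the weights $e^{-t\kappa}$ as $t\to\infty$. By Proposition~\ref{P:margin}, the uncertainties of the conditionals accepted by $\kappa$ tend to $0$, while those of the rejected ones remain at least $(|\Omega|!)^{-2}$. This proves (a)$\Rightarrow$(b) and one half of the last assertion. For the other half, the ranking $-\log p$ accepts every conditional of uncertainty less than $(|\Omega|!)^{-2}$. The implication (c)$\Rightarrow$(a) is immediate.

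Assume (b). We may discard trivial premises and suppose that $\gamma_0$ is nontrivial. Fix $p$, and for an event $c\neq\emptyset$ put $\lambda(c)=-\log p(c)$ and $E_c=p(c)T_c$. Then $\log T_c=\lambda(c)+\log E_c$. Since $E_c$ is exponential with rate $1$,
\begin{equation}\label{E:tail}
\Pr(|\log E_c|\geq s)\leq2e^{-s}\qquad\text{for every real }s.
\end{equation}
Let $M_i$ be the margin of $\gamma_i$ for the ranking $\lambda$ on its cells. By Proposition~\ref{P:margin}(iv), some ranking $\lambda^*$ on the cells of $\gamma_0$, at distance at most $LM_0$ from $\lambda$, rejects $\gamma_0$. Define a random ranking on $\Omega$ by
\[
\kappa(w)=\log T_w-\log T_c+\lambda^*(c)\qquad\text{for $w$ in the cell $c$ of $\gamma_0$.}
\]
Its minimum on $c$ is $\lambda^*(c)$, so it always rejects $\gamma_0$. By (b) it always rejects some premise.

Put $D=LM_0+\log(4N_0)$. By (\ref{E:tail}), with probability at least $1/2$ we have $|\kappa(w)-\log T_w|\leq D$ for all $w$. When this happens, $|\hat\kappa(c)-\lambda(c)|\leq D+|\log E_c|$ for each cell $c$ of $\gamma_i$. If in addition $\kappa$ rejects $\gamma_i$, then Proposition~\ref{P:margin}(ii),(iii) gives $|\log E_c|\geq M_i/(4N_i)-D$ for one of these cells. Hence, by (\ref{E:tail}) and Proposition~\ref{P:margin}(i),
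\[
\frac12\leq\sum_{i=1}^n2N_i\,e^{D-M_i/(4N_i)}\leq2e^D\sum_{i=1}^nN_i^2\,u(\gamma_i)^{1/(4N_i)}.
\]
Finally $e^D\leq4N_0\bigl((N_0!)^2/u(\gamma_0)\bigr)^L$, which gives (c).\qed
\end{proof}

\begin{remark}
The failure of (b) is a finite disjunction of systems of linear inequalities in $\kappa$. So p-entailment can be decided by linear programming, although previsions are nonlinear in $P$.
\end{remark}

\section{Generalized uncertainty theorem}\label{S:main}
We now determine the best exponents when the conclusion is a compound conditional. The idea is to apply Theorem~\ref{T:rank}(b) to the random ranking $\kappa(w)=\log T_w$. We first bound the effect of a change of weights, which we indicate by a subscript.

\begin{lemma}\label{L:weights}
Let $\gamma=\Psi|\Phi$ have degree $k$, and let $p\leq q\leq\Lambda p$ be positive weights. Then
\[
u_q(\gamma)\leq u_p(\gamma)\,\Lambda^k\prod_{w\in\Omega}\frac{q(w)}{p(w)}.
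\]
\end{lemma}
\begin{proof}
By (\ref{E:order}), $p(\Omega)\prev_p(\pi)=\prod_wp(w)\big/\prod_{i\geq2}p(\{\pi_j:j\geq i\})$. The denominator does not decrease when $p$ is replaced by $q$. Therefore
\begin{equation}\label{E:num}
q(\Omega)\prev_q(\Phi\wedge\no\Psi)\leq p(\Omega)\prev_p(\Phi\wedge\no\Psi)\prod_w\frac{q(w)}{p(w)}.
\end{equation}

Let $H_1,\ldots,H_k$ be the conditioning events in $\Phi$ other than $\Omega$. Given an order, let $w_0$ be its first element. For $i\geq1$, let $R_i$ be the union of those $H_j$ which contain none of $w_0,\ldots,w_{i-1}$, and let $w_i$ be the first element of $R_i$. Stop when no such $H_j$ is left. We obtain a sequence $(w_0,\ldots,w_s)$ with $s\leq k$. It determines the first element of $\Omega$ and of each $H_j$, and hence whether the order is in $\Phi$.

Since $R_{i+1}\subseteq R_i\setminus\{w_i\}$, with $R_0=\Omega$, repeated use of (R) gives
\[
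p(\Omega)\prev_p(\Phi)=\sum p(w_0)\prod_{i=1}^s\frac{p(w_i)}{p(R_i)}.
\]
The sum is over a set of sequences which does not depend on $p$. Each quotient decreases at most by the factor $\Lambda$ when $p$ is replaced by $q$. Thus $q(\Omega)\prev_q(\Phi)\geq\Lambda^{-k}p(\Omega)\prev_p(\Phi)$. Together with (\ref{E:num}) this proves the lemma.\qed
\end{proof}

\begin{proposition}\label{P:reject}
There are finite constants $c(N,k)$ such that, for every $\gamma$ of size $N$ and degree $k$ and every positive probability,
\[
\Pr(\log T\text{ rejects }\gamma)\leq c(N,k)\,u(\gamma)^{1/(k+1)}.
\]
One can take $c(N,0)=N$.
\end{proposition}
\begin{proof}
We may suppose that $\gamma=\Psi|\Phi$ is nontrivial and that $p(\Omega)=1$. By Remark~\ref{R:cells} and Proposition~\ref{P:margin}(iii) we may also suppose that $|\Omega|=N$. We distinguish two cases.

\emph{Case (i): $k=0$.} Here $\Phi$ is an event $A$. Almost surely the times are distinct. Let $\pi$ be their order, and let $a=\pi_{j+1}$ be the first element of $A$. The unique cheapest order in $\Phi$ is the order $\sigma$ obtained from $\pi$ by moving $a$ to the front. So $\gamma$ is rejected exactly when $\sigma\in\Phi\wedge\no\Psi$.

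Compare the denominators in (\ref{E:order}). For $\pi$, the first $j+1$ of them are $p(\Omega\setminus\{\pi_1,\ldots,\pi_i\})$, $0\leq i\leq j$, and the last of these is at least $P(A)$. For $\sigma$, they are $1$ and $p(\Omega\setminus\{a,\pi_1,\ldots,\pi_i\})$, $0\leq i<j$. The other denominators agree. Hence $\prev(\pi)\leq\prev(\sigma)/P(A)$. Each $\sigma$ comes from at most $N$ orders $\pi$, so the probability of rejection is at most $N\,\prev(\Phi\wedge\no\Psi)/P(A)=N\,u(\gamma)$.

\emph{Case (ii): $k\geq1$.} Then $N\geq2$. Put $\theta=1/(k+1)<1$. The variables $E_w=p(w)T_w$ are independent and exponential with rate $1$. Let $E_{\max}$ be the largest of them and $E_v$ the smallest. The weights $q(w)=E_{\max}/T_w$ satisfy $p\leq q\leq(E_{\max}/E_v)\,p$ and are proportional to $e^{-\log T_w}$. If $\log T$ rejects $\gamma$, then Proposition~\ref{P:margin}(i) and Lemma~\ref{L:weights} give
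\[
(N!)^{-2}\leq u_q(\gamma)\leq u(\gamma)\,\frac{Y_v}{E_v^{k+1}},
\qquad\text{where}\quad
Y_v=\frac{(\max_{w\neq v}E_w)^{N+k}}{\prod_{w\neq v}E_w}.
\]
Thus rejection implies $E_v\leq((N!)^2u(\gamma)Y_v)^\theta$ for some $v\in\Omega$. For each fixed $v$, the variable $Y_v$ is independent of $E_v$, and $\Pr(E_v\leq s)\leq s$ for $s\geq0$. So the probability of rejection is at most
\[
u(\gamma)^\theta\,(N!)^{2\theta}\sum_{v}\mathbb E(Y_v^\theta).
\]
The expectations depend only on $N$ and $k$. They are finite, because
\[
Y_v^\theta\leq\sum_{w\neq v}E_w^{(N+k)\theta}\prod_{z\neq v}E_z^{-\theta}
\]
and an exponential variable has finite moments of every order greater than $-1$.\qed
\end{proof}

\begin{theorem}[Generalized uncertainty theorem]\label{T:main}
Let $\gamma_i$ be iterated conditionals of sizes $N_i$ and degrees $k_i$, and let $\Theta$ be a compound conditional. Then $\{\gamma_1,\ldots,\gamma_n\}$ p-entails $\Theta$ if and only if, for every positive probability,
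\begin{equation}\label{E:main}
u(\Theta)\leq\sum_{i=1}^nc(N_i,k_i)\,u(\gamma_i)^{1/(k_i+1)}.
\end{equation}
For no $k$ can the exponent $1/(k+1)$ be increased, whatever the constants. This is so even for one premise $\Theta|\Phi$, where $\Theta$ is a conditional event and $\Phi$ is a conjunction of $k$ conditional events.
\end{theorem}
\begin{proof}
Clearly (\ref{E:main}) implies p-entailment. For the converse, note that almost surely the order of arrival is the only order of cost $0$ for the ranking $\log T$. This ranking therefore rejects $\Theta$ exactly when the order of arrival is not in $\Theta$, which has probability $u(\Theta)$. By Theorem~\ref{T:rank} it then rejects some premise. Adding the bounds of Proposition~\ref{P:reject} gives (\ref{E:main}).

For optimality, let $\Omega=\{a_1,\ldots,a_k,b,g\}$ and
\[
\Phi=\bigwedge_{j=1}^k\bigl(\{a_j\}|\{a_j,b\}\bigr),\qquad\Theta=\{g\}|\{g,b\}.
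\]
Put $y=u(\Theta)=p(b)/(p(b)+p(g))$ and $F(t)=\prod_j(1-e^{-p(a_j)t})$. We condition on $T_b$ and substitute $t=ys$ in the numerator:
\[
u(\Theta|\Phi)=\frac{\int_0^\infty e^{-(p(b)+p(g))t}F(t)\,dt}{\int_0^\infty e^{-p(b)t}F(t)\,dt}
=y\,\frac{\int_0^\infty e^{-p(b)s}F(ys)\,ds}{\int_0^\infty e^{-p(b)s}F(s)\,ds}.
\]
Each factor of $F$ is concave and vanishes at $0$, so $F(ys)\geq y^kF(s)$. Hence $u(\Theta|\Phi)\geq y^{k+1}$, and $\Theta|\Phi$ p-entails $\Theta$. Now let all $p(a_j)$ tend to $0$. Then $F(s)/\prod_jp(a_j)$ tends to $s^k$ and is bounded by it. By dominated convergence, $u(\Theta|\Phi)\to y^{k+1}$. Since $y\in(0,1)$ is arbitrary, no larger exponent is possible.\qed
\end{proof}

\begin{remark}
The premise in this example says: \emph{if $b$ loses to each of $a_1,\ldots,a_k$, then $b$ loses to $g$}. The conclusion says that $b$ loses to $g$. For $k=9$ and $y=1/2$, the uncertainty of the premise approaches $2^{-10}<0.001$.
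\end{remark}

\section{Sharp bounds for simple iterated conditionals}\label{S:simple}
We call $\gamma=(B|K)|(A|H)$, with $AH\neq\emptyset$ and $K\neq\emptyset$, a \emph{simple} iterated conditional. The cases $K=\Omega$ and $H=\Omega$ are written $C|(A|H)$ and $(B|K)|A$. In this section we replace $\gamma$ by a compound conditional and bound the resulting change of uncertainty.

\subsection{Reduction to compound conditionals}
\begin{definition}
Given an order, move the first element of $AH$ forward until it is the first element of $H$, leaving the relative order of all other elements unchanged. The \emph{flattening} $\gamma^\flat$ of $\gamma=(B|K)|(A|H)$ is the set of orders for which the resulting order belongs to $B|K$. For a compound conditional $\Theta$ we put $\Theta^\flat=\Theta$.
\end{definition}
For instance, the flattening of $C|(A|H)$ is $(H\wedge(C|AH))\vee\no HC$. Let
\[
\begin{array}{lll}
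h=P(H|H\vee K),\quad&b=P(\no HBK|H\vee K),\quad&y=P(B|K),\\[2pt]
\alpha=P(BK|AH),&\beta=P(\no BK|AH),&\zeta=P(\no K|AH),
\end{array}
\]
so that $\alpha+\beta+\zeta=1$. Dividing (\ref{E:conj}) by $P(A|H)$ gives
\begin{equation}\label{E:simple}
\prev(\gamma)=b+h\alpha+h\zeta y.
\end{equation}
For $C|(A|H)$ this is $P(\no HC)+P(H)P(C|AH)$, the value given by Adams conditioning in the sense of \cite{bradley05}.

\begin{proposition}\label{P:flat}
For every simple iterated conditional $\gamma$,
\begin{equation}\label{E:flat}
1-\sqrt{1-u(\gamma)}\;\leq\;u(\gamma^\flat)\;\leq\;\sqrt{u(\gamma)}.
\end{equation}
If $K=\Omega$, then $u(\gamma^\flat)=u(\gamma)$. If $H=\Omega$, then $u(\gamma^\flat)\leq2u(\gamma)$.
\end{proposition}
\begin{proof}
Put $\mu=\prev(\gamma)$ and $\nu=\prev(\gamma^\flat)$. Replacing $B$ by $\no B$ replaces $\mu$ and $\nu$ by $1-\mu$ and $1-\nu$. It therefore suffices to prove that $\nu^2\leq\mu$, that $\nu=\mu$ if $K=\Omega$, and that $\nu\leq2\mu$ if $H=\Omega$.

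Let $a$ and $g$ be the first elements of $AH$ and of $H\vee K$. If $a\in BK$, the order is in $\gamma^\flat$ exactly when $g\in H\vee\no HBK$. If $a\in\no BK$, it is in $\gamma^\flat$ exactly when $g\in\no HBK$. By (R), these two conditions on $g$ are independent of $a$; their probabilities are $b+h$ and $b$. If $a\notin K$, the order is in $\gamma^\flat$ exactly when it is in $B|K$.

Put $d=\alpha(b+h)+\beta b$. If $\zeta=0$, in particular if $K=\Omega$, then $\nu=d=\mu$ and we are done. Otherwise
\begin{equation}\label{E:munu}
\nu=d+\zeta v,\qquad\mu=d+\zeta(b+hy),\qquad\text{where }v=\prev[(B|K)|(\no K|AH)].
\end{equation}
Every order in $B|K$ has $g\in H\vee\no HBK$, so the same independence gives $v\leq b+h$.

Let $\rho=P(AH|AH\vee K)$ and $b'=P(\no{AH}\,BK|AH\vee K)$. Then $\rho\leq1-b'\leq1-b$, and $b'=y(1-\rho\zeta)-\rho\alpha$. Formula (\ref{E:simple}), applied to $(B|K)|(\no K|AH)$, gives
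\begin{equation}\label{E:v}
v=b'+\rho y=y(1+\rho\beta)-\rho\alpha(1-y)\leq y(1+\rho\beta).
\end{equation}
If $H=\Omega$, then $b=0$, $h=1$, and $v\leq2y$, so $\nu\leq2\mu$. In general, multiplying the two bounds on $v$ gives $v^2\leq(1+\rho\beta)(b+hy)$. By (\ref{E:munu}) and the Cauchy--Schwarz inequality,
\[
\nu^2\leq\bigl(d+\zeta(1+\rho\beta)\bigr)\bigl(d+\zeta(b+hy)\bigr).
\]
The second factor is $\mu$. The first is at most $\alpha+\beta b+\zeta+(1-b)\beta=1$.\qed
\end{proof}

We attach two functions to $\gamma$, according to its form:
\[
\begin{array}{l@{\qquad}c@{\qquad}c}
\hline
\text{form of }\gamma&f_\gamma(u)&g_\gamma(u)\\ \hline
\text{compound conditional, or }C|(A|H)&u&u\\
(B|K)|A&2u&1-\sqrt{1-u}\\
(B|K)|(A|H)&\sqrt u&1-\sqrt{1-u}\\ \hline
\end{array}
\]

\begin{theorem}\label{T:simple}
Let each of $\gamma_0,\ldots,\gamma_n$ be a compound conditional or a simple iterated conditional. The following are equivalent.
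\begin{enumerate}
\item[(a)] $\{\gamma_1,\ldots,\gamma_n\}$ p-entails $\gamma_0$.
\item[(b)] $\gamma_1^\flat\wedge\cdots\wedge\gamma_n^\flat\subseteq\gamma_0^\flat$.
\item[(c)] $g_{\gamma_0}(u(\gamma_0))\leq\sum_{i=1}^nf_{\gamma_i}(u(\gamma_i))$ for every positive probability.
\end{enumerate}
In the last row of the table, $f$ cannot be lowered and $g$ cannot be raised at any $u\in(0,1)$. In the second row, the factor $2$ cannot be lowered.
\end{theorem}
\begin{proof}
Assume (a), and let $\pi$ belong to $\gamma_1^\flat,\ldots,\gamma_n^\flat$. Take the weights $p(\pi_j)=t^j$ and let $t\to0$. Then $\prev(\pi)\to1$, so $u(\gamma_i)\to0$ for $i\geq1$ by (\ref{E:flat}). By (a) and (\ref{E:flat}), $u(\gamma_0^\flat)\to0$, and therefore $\pi\in\gamma_0^\flat$. This proves (b).

If (b) holds, then $u(\gamma_0^\flat)\leq\sum_{i\geq1}u(\gamma_i^\flat)$, and Proposition~\ref{P:flat} gives (c). Clearly (c) implies (a).

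By (b), $\gamma$ and $\gamma^\flat$ p-entail each other. So for optimality it suffices to compare $u=u(\gamma)$ with $U=u(\gamma^\flat)$. Let $\Omega=\{1,2,3\}$, $A=\{1\}$, $H=\{1,2\}$, and $K=\{2,3\}$. Then $\gamma^\flat=B|K$. For $B=\{3\}$ we have $u=P(H)U$, and for fixed $U\in(0,1)$ this takes all values in $(U^2,U)$. For $B=\{2\}$, by complementation, $u$ takes all values in $(U,1-(1-U)^2)$. This settles the last row.

Finally let $H=\Omega$, $A=\{1,2\}$, $K=\{1,3\}$, and $B=\{1\}$. Formulas (\ref{E:munu}) and (\ref{E:v}), applied to $\no B$, give $U=(1+P(\{1\}))\,u$. So $U/u$ can approach $2$.\qed
\end{proof}

\begin{remark}
By the first row, Adams' inequality holds without change among compound conditionals and iterated conditionals $C|(A|H)$. Moreover, orders in $A|H$ are not altered by the flattening, so $(A|H)\wedge\gamma^\flat=(A|H)\wedge(B|K)$. The p-validity of the modus ponens of \cite{SPG17}, also with a conditional event as conclusion, is thus one instance of (b).
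\end{remark}

\subsection{Antecedents of probability zero}\label{S:zero}
In the setting of coherence one also admits \emph{full conditional probabilities}. On a finite set, such a probability is given by positive weights and an ordered partition of $\Omega$ into layers. One obtains $P(\cdot|H)$ by normalizing the weights on the part of $H$ in the first layer which meets $H$ \cite{CS02}. Every full conditional probability is a limit of the conditional probabilities of positive ones.

Compound conditionals are still evaluated by (\ref{E:order}), and a simple iterated conditional with $P(A|H)>0$ by (\ref{E:simple}). If $P(A|H)=0$, the random quantity $(B|K)|(A|H)$ coincides with $(B|K)|AH$; see \cite[Definition~3 and Remark~3]{SPG17}. Its prevision is then $\alpha+\zeta y$, which is the value of (\ref{E:simple}) for $(B|K)|AH$. This value need not be the limit of nearby previsions, so the next result does not follow by continuity alone.

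\begin{proposition}\label{P:zero}
Conditions (a) and (c) of Theorem~\ref{T:simple} remain equivalent if $P$ ranges over all full conditional probabilities, both in Definition~\ref{D:entail} and in (c).
\end{proposition}
\begin{proof}
Only (a)$\Rightarrow$(c) needs proof. Fix $P$. For $0\leq i\leq n$, put $\eta_i=(B|K)|AH$ if $\gamma_i=(B|K)|(A|H)$ with $P(A|H)=0$, and $\eta_i=\gamma_i$ otherwise. This choice depends only on the layers. Proposition~\ref{P:flat} compares (\ref{E:simple}) with the prevision of the flattening, and both are polynomials in conditional probabilities. By continuity, its conclusions hold between $u(\gamma_i)$ and $u(\eta_i^\flat)$ for every full conditional probability with these layers.

Let $\pi\in\eta_1^\flat\wedge\cdots\wedge\eta_n^\flat$ have $\prev(\pi)>0$, so that $\pi$ lists the layers in their order. Keep the layers, use the weights $p(\pi_j)=t^j$, and let $t\to0$. The prevision of $\pi$ tends to $1$. As in the proof of Theorem~\ref{T:simple}, (a) gives $\pi\in\eta_0^\flat$. Hence $u(\eta_0^\flat)\leq\sum_{i\geq1}u(\eta_i^\flat)$ for the original $P$, and (c) follows.\qed
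\end{proof}

\begin{remark}\label{R:one}
In \cite{SPOG18,CPS26} p-entailment is defined by the preservation of prevision exactly $1$. For iterated conditionals that notion admits no uncertainty theorem. Let $A,C,H$ be logically independent. If $C|(A|H)$ and $\no A|H$ have prevision $1$, then $P(C|AH)=1$ by the identity recalled above. But let $P(H)$, $P(A|H)$, $P(C|AH)$, and $P(\no C|\no H)$ be positive and tend to $0$. Then the previsions of both premises tend to $1$, while that of $C|AH$ tends to $0$.
\end{remark}

\section{Inference rules for iterated conditionals}\label{S:rules}
Theorem~\ref{T:simple} reduces simple iterated conditionals to Boolean reasoning. We now show that rules of bounded length do not suffice in general, even to derive conditionals $C|\Phi$ from one another, where $C$ is an event and $\Phi$ is a conjunction of conditional events. The proof adapts the method of cyclic ties from the theory of measurement \cite{SS58,KPS59}.

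\begin{theorem}\label{T:rules}
For every $n$ there are a finite set $\Omega$, a finite p-consistent family $\Gamma$, and a conclusion $\gamma_0$ with the following properties.
\begin{enumerate}
\item[(i)] The members of $\Gamma$ and $\gamma_0$ have the form $C|\Phi$, with $C$ an event and $\Phi$ a conjunction of conditional events.
\item[(ii)] $\Gamma$ p-entails $\gamma_0$.
\item[(iii)] $\gamma_0$ cannot be derived from $\Gamma$ by p-valid steps with at most $n$ premises each, even if arbitrary iterated conditionals on $\Omega$ may occur in the derivation.
\end{enumerate}
In particular, no finite system of sound rule schemes, each with finitely many premises, is complete on every finite algebra of events.
\end{theorem}
\begin{proof}
\emph{Step 1: a family of linear forms.} Fix an even $m\geq\max\{4,n+2\}$. Let $\Omega$ be the disjoint union of $\{o,x,y\}$, $B$, and $S$. The set $B$ has three elements $b_{ij},b'_{ij},b''_{ij}$ for each pair $1\leq i<j\leq m$, and $|S|=D(m-1)$. Since $2(m-2)>m-1$, we can choose the integer $D\geq2$ so that $N=|\Omega|$ satisfies
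\begin{equation}\label{E:D}
N<2D(m-2).
\end{equation}
Adding a constant to a ranking changes no cost, so we always assume $\kappa(o)=0$.

Let $(x_i,y_i)=(x,y)$ for odd $i$, and $(x_i,y_i)=(y,x)$ for even $i$. Define linear forms in $\kappa$ by
\[
\ell_{ij}=-\ell_{ji}=D\kappa(b_{ij})-(D-1)\kappa(b'_{ij})-\kappa(b''_{ij})\qquad(i<j),
\]
\[
d_i=\kappa(y_i)-\kappa(x_i)+\sum_{j\neq i}\ell_{ij}\qquad(1\leq i\leq m).
\]
Then $\sum_id_i=0$. The part of $\sum_ia_id_i$ which involves $B$ is $\sum_{i<j}(a_i-a_j)\ell_{ij}$. So every linear relation among the $d_i$ is a multiple of $\sum_id_i=0$. We claim:
\begin{description}
\item[$(*)$] If a form in the span of the $d_i$ has integer coefficients whose absolute values add up to at most $2N$, then it is $0$ or $\pm d_i$ for some $i$.
\end{description}
Let the form be $\sum_ia_id_i$. The coefficients of the $\kappa(b''_{ij})$ show that all $a_i-a_j$ are integers, so we may take the $a_i$ to be integers. For $t\in\mathbb Z$, let $n_t$ be the number of $i$ with $a_i>t$. The absolute values of the coefficients on $B$ add up to
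\[
2D\sum_{i<j}|a_i-a_j|=2D\sum_tn_t(m-n_t).
\]
By (\ref{E:D}), $\sum_tn_t(m-n_t)<2(m-2)$. Each nonzero term is at least $m-1$, and it is at least $2(m-2)$ unless $n_t\in\{1,m-1\}$. So there is at most one nonzero term, and it has $n_t\in\{1,m-1\}$. This proves $(*)$.

\emph{Step 2: the inference.} For $w\notin X$, write $[X\prec w]$ for the conditional event $X|(X\cup\{w\})$. It says that some element of $X$ precedes $w$. Call $\kappa$ \emph{regular} if
\[
0<\kappa(b)<\kappa(s)\quad(b\in B,\ s\in S),\qquad
\kappa(x),\kappa(y)>\sum_{w\in B\cup S}\kappa(w).
\]
We first express regularity by a family $\Gamma_0$ of the form (i). A ranking accepts $\{w\}|\{w,w'\}$ exactly when $\kappa(w)<\kappa(w')$. We put into $\Gamma_0$ the conditionals of this kind which express $0<\kappa(b)<\kappa(s)$, $0<\kappa(x)$, and $0<\kappa(y)$. For $z\in\{x,y\}$ we add
\[
\no{\{z\}}\;\Big|\bigwedge_{w\in B\cup S}[\{z,w\}\prec o].
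\]
The antecedent says that $z$ precedes $o$, or that all of $B\cup S$ does. When $o$ has the least rank, every $w$ before $o$ contributes $\kappa(w)$ to the cost. So the antecedent has cost $\min\{\kappa(z),\sum_{B\cup S}\kappa(w)\}$, while its cheapest order beginning with $z$ has cost $\kappa(z)$. Hence the rankings which accept all of $\Gamma_0$ are exactly the regular ones.

The positive coefficients of $\sum_{j\neq i}\ell_{ij}$ add up to $|S|$, and the negative ones to $-|S|$. So there are maps $\varphi_i,\psi_i:S\to B$ with $\sum_{j\neq i}\ell_{ij}=\sum_{s\in S}(\kappa(\psi_i(s))-\kappa(\varphi_i(s)))$. Put
\[
\Phi_i=[\{x,y\}\prec o]\wedge\bigwedge_{s\in S}\Bigl([\{x_i,s\}\prec\varphi_i(s)]\wedge[\{y_i,s\}\prec\psi_i(s)]\Bigr),
\]
\[
X_i=\kappa(x_i)+\sum_{s\in S}\bigl(\kappa(s)-\kappa(\psi_i(s))\bigr),\qquad
Y_i=\kappa(y_i)+\sum_{s\in S}\bigl(\kappa(s)-\kappa(\varphi_i(s))\bigr).
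\]
Then $Y_i-X_i=d_i$.

Let $\kappa$ be regular, and consider an order in $\Phi_i$ in which $x_i$ precedes $o$. The element $x_i$ contributes $\kappa(x_i)$ to its cost. If $y_i$ precedes some $b\in B$, then $y_i$ contributes at least $\kappa(y_i)-\kappa(b)>\sum_S\kappa(s)$. Otherwise each $s$ precedes $\psi_i(s)$ and contributes at least $\kappa(s)-\kappa(\psi_i(s))$. In both cases the cost is at least $X_i$. The cost is exactly $X_i$ for the following order in $\Phi_i$: first $x_i$; then $o$; then the elements $b\in B$ by increasing rank, each immediately preceded by the elements of $\psi_i^{-1}(b)$; finally $y_i$. The symmetric statements hold for $y_i$ and $Y_i$. Thus
\[
r_\kappa(\Phi_i\wedge\{x_i\})=X_i,\qquad r_\kappa(\Phi_i\wedge\{y_i\})=Y_i,\qquad r_\kappa(\Phi_i)=\min\{X_i,Y_i\}.
\]
Define
\[
\gamma_i=\no{\{y_i\}}\,|\,\Phi_i\quad(1\leq i<m),\qquad\gamma_0=\no{\{x_m\}}\,|\,\Phi_m,
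\]
and $\Gamma=\Gamma_0\cup\{\gamma_1,\ldots,\gamma_{m-1}\}$. A regular ranking accepts $\gamma_i$, for $1\leq i<m$, exactly when $d_i>0$. It accepts $\gamma_0$ exactly when $d_m<0$. Since $\sum_id_i=0$, Theorem~\ref{T:rank} gives (ii).

\emph{Step 3: nearly tied rankings.} Let $V$ be the space of rankings on which all $d_i$ vanish. Its regular rankings form a relatively open set. This set is nonempty: take $\kappa=1$ on $B$, $\kappa=2$ on $S$, and $\kappa(x)=\kappa(y)$ large. By avoiding countably many proper subspaces of $V$, choose a regular $\kappa^*\in V$ such that every integer form vanishing at $\kappa^*$ vanishes on $V$, that is, lies in the span of the $d_i$.

By $(*)$, the values of $\kappa^*$ are distinct. So in a neighbourhood of $\kappa^*$ the cost of each order is a linear form, namely $\sum_w\kappa(w)$ minus a sum of $N$ values of $\kappa$. If two orders have the same cost at $\kappa^*$, then by $(*)$ their forms differ by $0$ or by some $\pm d_i$. Three distinct cost forms cannot agree at $\kappa^*$. Indeed, this would give a relation $\pm d_i\pm d_j\pm d_l=0$ with odd sum of coefficients, whereas in every integer relation that sum is a multiple of the even number $m$.

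For each $j\in\{1,\ldots,m\}$ choose a regular ranking $\kappa_j$ in this neighbourhood with $d_i(\kappa_j)>0$ for all $i\neq j$, and hence $d_j(\kappa_j)<0$. This is possible because any $m-1$ of the $d_i$ are linearly independent. Take $\kappa_j$ so close to $\kappa^*$ that all strict inequalities between costs at $\kappa^*$ persist.

Let $\Psi|\Phi$ be any iterated conditional on $\Omega$. The cheapest orders of $\Phi$ for $\kappa_j$ are among those for $\kappa^*$, and the latter have at most two distinct cost forms. Which of them are cheapest for $\kappa_j$ thus depends at most on the sign of a single $d_i(\kappa_j)$. This sign is the same for all $j\neq i$. Therefore the number of rankings among $\kappa_1,\ldots,\kappa_m$ which accept $\Psi|\Phi$ is $0$, $1$, $m-1$, or $m$.

\emph{Step 4: conclusion.} Let $\Delta$ be the set of iterated conditionals accepted by at least $m-1$ of the $\kappa_j$. Consider a p-valid inference with at most $m-2$ premises, all in $\Delta$. At least two of the $\kappa_j$ accept all the premises, and by Theorem~\ref{T:rank} they accept the conclusion. By Step~3 the conclusion is in $\Delta$. Now $\Gamma\subseteq\Delta$, while $\gamma_0$ is accepted only by $\kappa_m$. This proves (iii). Finally, $\kappa_m$ accepts all of $\Gamma$, so $\Gamma$ is p-consistent.\qed
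\end{proof}

\section{Concluding Remarks}\label{S:concl}
We characterized p-entailment, over positive probabilities, among iterated conditionals whose antecedents and consequents are compound conditionals. Adams' additive control of uncertainty extends to this language. For a compound conclusion, each premise enters through a root whose order is one more than its degree, and this order is optimal. The conditionals $C|(A|H)$ of the generalized modus ponens obey Adams' original inequality, whereas $(B|K)|(A|H)$ requires a square root. Finite axiomatizability by rules does not extend.

Several questions remain open. We have not optimized the constants $c(N,k)$, and we do not claim that the exponents in Theorem~\ref{T:rank}(c), which allows arbitrary iterated conclusions, are best possible. Antecedents of probability zero were treated only for simple iterated conditionals. It would also be of interest to find the optimal exponents when iterated conditionals are themselves used as antecedents.

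\end{document}
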